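# Spatial Generalisation of Translation Equivariant Neural Processes, One Target at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Ashman et al. (2024) explains why translation equivariant neural processes generalise spatially. If two such models have receptive field $R$ and are within Kullback–Leibler (KL) divergence $\epsilon$ on $[0,2R]$, then they are within $\lceil 2M/R\rceil\epsilon$ on $[0,M]$. The known proof sorts the targets into buckets and compares the conditional distributions of successive buckets. In this paper, we prove the full theorem from a single identity, which writes the divergence as a sum of one nonnegative term per target. The terms from any interval of length $R/2$ also occur in the sum for one local prediction problem, so together they are at most $\epsilon$. The same argument gives the optimal constant, which is $\lceil 2M/R\rceil-3$ for $M>2R$, and extends to every input dimension.

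## 1. Introduction

Neural processes (NPs; Garnelo et al., 2018) learn a map from data sets to predictive stochastic processes. For stationary data, it is natural to make this map translation equivariant, either with convolutions (Gordon et al., 2020) or with attention (Ashman et al., 2024). Models built in this way can predict far outside the region on which they were trained.

Theorem 2.2 of Ashman et al. (2024) quantifies this ability. The result is easy when the predictions at different targets are independent: the KL divergence is then a sum over targets, which can be bounded one interval at a time. To allow for dependence, the published proof works with conditional distributions of whole blocks of targets. We show that the easy argument already suffices, provided that each target is conditioned on its nearby predecessors. We make three contributions:

1. We give a short proof of the theorem with its original hypotheses and constant. The only result that it quotes is the textbook chain rule for the KL divergence.
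2. We determine the best possible constant.
3. We extend the theorem to $\mathbb R^d$, keeping the side length $2R$ of the training range.

## 2. Background

We follow the notation of Ashman et al. (2024). Inputs lie in $\mathcal X=\mathbb R^d$ and outputs are real. We write $\mathcal S$ for the finite data sets, including $\varnothing$, and $\mathcal P(\mathcal X)$ for the laws of stochastic processes on $\mathcal X$. A *prediction map* is a function $\pi\colon\mathcal S\to\mathcal P(\mathcal X)$, whose argument is called the context. If $f\sim\mu$ and $\mathbf x$ is a finite vector of target inputs, then $P_{\mathbf x}\mu$ is the law of $f(\mathbf x)$.

### 2.1. The Chain Rule

Let $\mu_1,\mu_2$ be Borel probability measures on $\mathbb R^n$, and let $p_i(y_j\mid \mathbf y_{<j})$ be any regular conditional distributions under $\mu_i$. The chain rule (Dupuis & Ellis, 1997, Theorem C.3.1, iterated) states that

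$$
\operatorname{KL}[\mu_1\|\mu_2]=\sum_{j=1}^n\mathbb E_{\mu_1}\operatorname{KL}\big[p_1(y_j\mid \mathbf y_{<j})\,\big\|\,p_2(y_j\mid \mathbf y_{<j})\big].
$$

This is an identity in $[0,\infty]$. It requires neither densities nor absolute continuity.

### 2.2. Translation Equivariance

The translation $\mathsf T_\tau$ adds $\tau$ to the inputs of a data set, sends a function $f$ to $f(\cdot-\tau)$, and acts on laws by pushforward. A prediction map is *translation equivariant* if it commutes with every $\mathsf T_\tau$. In that case, $P_{\mathbf x+\tau}\pi(\mathsf T_\tau\mathcal D)=P_{\mathbf x}\pi(\mathcal D)$.

Ashman et al. (2024) motivate this property as follows. Let $P$ be the ground-truth process. Suppose that its posterior $\pi_P(\mathcal D)$ has density $\pi_P'(\mathcal D)$ with respect to $P$, and that $\pi_P(\varnothing)=P$. Call $\pi'_P$ *translation invariant* if $\pi'_P(\mathsf T_\tau\mathcal D)\circ\mathsf T_\tau=\pi'_P(\mathcal D)$ holds $P$-almost surely for each $\mathcal D$ and $\tau$.

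**Theorem 2.1** (Ashman et al., 2024). *The map $\pi_P$ is translation equivariant exactly when $P$ is stationary and $\pi'_P$ is translation invariant.*

We do not use this result, but prove it in Appendix A for completeness. Our subject is their generalisation theorem, in which $d=1$.

**Definitions for theorem.** Fix $R>0$ and put $r=R/2$. Write $\mathbf x'|_{\mathbf x,r}$ for the entries of $\mathbf x'$ at distance at most $r$ from some entry of $\mathbf x$. Define $\mathcal D|_{\mathbf x,r}$ in the same way, using the inputs of $\mathcal D$.

- A *process* $f$ has receptive field $R$ if, for all finite $\mathbf x,\mathbf x'$, the conditional distribution of $f(\mathbf x)$ given $f(\mathbf x')$ equals that given $f(\mathbf x'|_{\mathbf x,r})$.
- A *prediction map* $\pi$ has receptive field $R$ if $P_{\mathbf x}\pi(\mathcal D)=P_{\mathbf x}\pi(\mathcal D|_{\mathbf x,r})$ for all $\mathbf x$ and $\mathcal D$.

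**Theorem 2.2** (Ashman et al., 2024). *Suppose that the prediction maps $\pi_1,\pi_2$ are translation equivariant, and that both maps and all the processes $\pi_1(\mathcal D),\pi_2(\mathcal D)$ have receptive field $R$. Let $\epsilon>0$ and $N\in\mathbb N$ be such that*

$$
\operatorname{KL}[P_{\mathbf x}\pi_1(\mathcal D)\,\|\,P_{\mathbf x}\pi_2(\mathcal D)]\le\epsilon \tag{1}
$$

*whenever $\mathbf x$ has at most $N$ entries and all target and context inputs lie in $[0,2R]$. Then, for every $M>0$,*

$$
\operatorname{KL}[P_{\mathbf x}\pi_1(\mathcal D)\,\|\,P_{\mathbf x}\pi_2(\mathcal D)]\le\lceil 2M/R\rceil\,\epsilon \tag{2}
$$

*whenever $\mathbf x$ has at most $N$ entries and all target and context inputs lie in $[0,M]$.*

## 3. Spatial Generalisation, One Target at a Time

Fix $\mathcal D$ and $\mathbf x$. Reordering or repeating targets does not change the divergence, so we regard $\mathbf x$ as a set $X$. For $A\subseteq X$, write $K(A)=\operatorname{KL}[P_A\pi_1(\mathcal D)\|P_A\pi_2(\mathcal D)]$, with $K(\varnothing)=0$. Let $p_i$ denote conditional distributions under $\pi_i(\mathcal D)$, with one version fixed for each target and conditioning set.

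*Proof of Theorem 2.2.* Apply the chain rule to the points of $A$ from left to right. Both processes have receptive field $R$, so a point $a$ need only be conditioned on $A_a=A\cap[a-r,a)$. This gives

$$
K(A)=\sum_{a\in A}c_A(a),\qquad c_A(a)=\mathbb E_{\pi_1(\mathcal D)}\operatorname{KL}\big[p_1(f(a)\mid f(A_a))\,\big\|\,p_2(f(a)\mid f(A_a))\big]\ge0. \tag{3}
$$

Let $t\in\mathbb R$ and $W=X\cap[t-r,t+r]$. Every target $a\in[t,t+r]$ has $W_a=X_a$, so $c_X(a)$ is also a term of the sum for $K(W)$. Hence

$$
\sum_{a\in X\cap[t,t+r]}c_X(a)\ \le\ K(W)\ \le\ \epsilon. \tag{4}
$$

For the last inequality, the predictions at $W$ use only context points in $[t-R,t+R]$. Translation by $R-t$ carries these points and $W$ into $[0,2R]$ without changing the divergence, so (1) applies.

Finally, $[0,M]$ is covered by $\lceil 2M/R\rceil$ intervals of length $r$. Adding (4) over them gives (2). ∎

Intuitively, (3) places a mass $c_X(a)$ on each target. The divergence is the total mass, and no interval of length $R/2$ carries more than $\epsilon$, however many targets it contains.

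### 3.1. The Optimal Constant

For $M\le2R$, the hypothesis already gives the bound $\epsilon$. For larger $M$, the two outermost intervals of the cover can be lengthened, because there is no context outside $[0,M]$. No further improvement is possible.

**Theorem 3.1.** *Let $M>2R$ and $k=\lceil 2M/R\rceil-3$. Under the hypotheses of Theorem 2.2, the right-hand side of (2) can be replaced by $k\epsilon$. For every $\epsilon>0$ and $N\ge 2k$, some pair of maps satisfying those hypotheses attains this bound.*

The proof is in Appendix B.

### 3.2. Higher-Dimensional Inputs

In the proof of Theorem 2.2, the order of conditioning is chosen before the cover. The targets in a covering set need not be consecutive in that order. The argument therefore applies in higher dimensions as well.

**Theorem 3.2.** *Let $\mathcal X=\mathbb R^d$ with the Euclidean distance, and put $\delta=\frac R2\big(1-\sqrt{1-1/d}\big)$. Theorem 2.2 holds with $[0,2R]^d$ and $[0,M]^d$ in place of the two intervals, and with $\lceil M/\delta\rceil^d\epsilon$ on the right-hand side of (2).*

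The proof is in Appendix B. Taking $d=1$ recovers Theorem 2.2.

## 4. Related Work

**Neural processes.** Foong et al. (2020) showed that stationarity implies translation equivariance. A version of Theorem 2.2 appears in Bruinsma (2022, Theorem 5.7), with the same argument as in Ashman et al. (2024). It is the only earlier proof that we know.

That proof sorts the targets into buckets and expands the divergence into conditional divergences between blocks. It reduces each conditioning block to the preceding bucket, reduces the outer expectation to match, and bounds the result by the joint divergence of two buckets. It then constructs a data set and a translation for each bucket. We owe two ideas to it: using the chain rule, and moving a local problem into the training range.

The simplification is that blocks are never conditioned on one another. The buckets, their histories and the comparisons between their conditional distributions are replaced by the observation that the left-hand side of (4) is part of a nonnegative sum. Empty intervals, shared endpoints and the ends of $[0,M]$ need no separate treatment.

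Dispensing with buckets also avoids a small slip. For bucket $i$, Ashman et al. (2024) keep the context between the smallest target of bucket $i-2$ and the largest target of bucket $i+1$. With $R=2$, targets $0.9,1.1,2.5,3.5$ and $i=3$, this discards a context point at $0.5$, which can affect the prediction at $1.1$. Their proof can be repaired by using the endpoints of the buckets instead.

**Subadditivity of divergences.** The KL divergence between two Bayesian networks on the same graph is at most the sum, over nodes, of the divergences between the marginals of a node and its parents. This was stated by Daskalakis & Pan (2017) and proved for densities by Ding et al. (2021). Taking buckets as nodes reproduces the block argument above. Taking single targets as nodes gives only $|X|\epsilon$, because each target then spends a separate $\epsilon$. In (4), all the targets in an interval share one.

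**Vecchia factorisations.** Conditioning each point on nearby predecessors is the approximation of Vecchia (1988), which is exact under the present hypotheses. Decompositions such as (3) are standard in that literature; see, for example, Sigrist (2026, Equation 9). Guinness (2018) computes several Vecchia factors at once from the joint distribution on the union of their neighbourhoods, which is a computational counterpart of (4). The ordering used for Theorem 3.2 appears in Stein et al. (2004).

## 5. Conclusion

The spatial generalisation theorem follows by writing the divergence as a sum over targets and covering the domain with short intervals. Changing the cover gives the optimal constant, and changing the order gives a bound in every dimension. Two limitations remain: (1) like the original theorem, these results assume exact conditional independence, which is stronger than the absence of long-range correlation; and (2) we do not claim that the constant in Theorem 3.2 is optimal.

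## References

Ashman, M., Diaconu, C., Kim, J., Sivaraya, L., Markou, S., Requeima, J., Bruinsma, W. P., and Turner, R. E. Translation equivariant transformer neural processes. In *ICML*, 2024. arXiv:2406.12409.

Bruinsma, W. P. *Convolutional Conditional Neural Processes*. PhD thesis, University of Cambridge, 2022. arXiv:2408.09583.

Daskalakis, C. and Pan, Q. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. In *COLT*, 2017. arXiv:1612.03164.

Ding, M., Daskalakis, C., and Feizi, S. GANs with conditional independence graphs: On subadditivity of probability divergences. In *AISTATS*, 2021. arXiv:2003.00652.

Dupuis, P. and Ellis, R. S. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

Foong, A. Y. K., Bruinsma, W. P., Gordon, J., Dubois, Y., Requeima, J., and Turner, R. E. Meta-learning stationary stochastic process prediction with convolutional neural processes. In *NeurIPS*, 2020.

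Garnelo, M., Rosenbaum, D., Maddison, C., Ramalho, T., Saxton, D., Shanahan, M., Teh, Y. W., Rezende, D., and Eslami, S. M. A. Conditional neural processes. In *ICML*, 2018.

Gordon, J., Bruinsma, W. P., Foong, A. Y. K., Requeima, J., Dubois, Y., and Turner, R. E. Convolutional conditional neural processes. In *ICLR*, 2020.

Guinness, J. Permutation and grouping methods for sharpening Gaussian process approximations. *Technometrics*, 60(4), 2018. arXiv:1609.05372.

Sigrist, F. Neural Vecchia processes. arXiv:2612.39732, 2026.

Stein, M. L., Chi, Z., and Welty, L. J. Approximating likelihoods for large spatial data sets. *Journal of the Royal Statistical Society B*, 66(2), 2004.

Vecchia, A. V. Estimation and model identification for continuous spatial processes. *Journal of the Royal Statistical Society B*, 50(2), 1988.

## A. Proof for Subsection 2.2

The argument is the change of variables of Ashman et al. (2024), carried out once for both directions.

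*Proof of Theorem 2.1.* Equivariance at $\mathcal D=\varnothing$ says that $P$ is stationary. Both conditions thus include stationarity, and we may assume it. The measure $\mathsf T_{-\tau}\pi_P(\mathsf T_\tau\mathcal D)$ then has density $\pi'_P(\mathsf T_\tau\mathcal D)\circ\mathsf T_\tau$ with respect to $\mathsf T_{-\tau}P=P$. It equals $\pi_P(\mathcal D)$ exactly when this density equals $\pi'_P(\mathcal D)$ almost surely. ∎

## B. Proofs for Subsections 3.1 and 3.2

We keep the notation $X$, $K$ and $c_A$ from Section 3.

*Proof of Theorem 3.1.* **Upper bound.** The reasoning behind the first inequality of (4) gives, for any $u\le v$,

$$
\sum_{a\in X\cap[u,v]}c_X(a)\le K(X\cap[u-r,v]).
$$

All inputs lie in $[0,M]$. For $[u,v]=[0,3r]$, the right-hand side therefore involves only targets and context in $[0,4r]$. For $[u,v]=[M-2r,M]$, it involves only those in $[M-4r,M]$. In both cases it is at most $\epsilon$, by (1) and translation equivariance. The rest of $[0,M]$ is covered by $\lceil M/r\rceil-5=k-2\ge0$ intervals of length $r$, to which (4) applies. Hence $K(X)\le k\epsilon$.

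**Construction.** Say that $\mathcal D$ *marks* $a\in\mathbb R$ if

- $(a,1)\in\mathcal D$, and no other $u\in[a-r,a+r]$ has $(u,1)\in\mathcal D$; and
- $\mathcal D$ contains data points with inputs $a-r$ and $a+2r$.

Distinct marks are more than $r$ apart, so the *marked pairs* $\{a,a+r\}$ are disjoint. Under $\pi_2(\mathcal D)$, let the values of $f$ be independent standard Gaussians. Let $\pi_1(\mathcal D)$ be the same, except that the two values on each marked pair are jointly Gaussian with correlation $\rho=\sqrt{1-e^{-2\epsilon}}$. The divergence on one marked pair is $-\frac12\log(1-\rho^2)=\epsilon$, so

$$
K(X)=\epsilon\cdot\#\{\text{marked pairs contained in }X\}. \tag{5}
$$

**Hypotheses.** Both maps are translation equivariant by construction. Whether $a$ is marked depends only on the context in $[a-r,a+2r]$, all of which is within distance $r$ of $\{a,a+r\}$. The law at $X$ depends only on the marked pairs contained in $X$. Both maps therefore have receptive field $R$.

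Each process consists of independent singletons and pairs, all of diameter at most $r$. The singletons and pairs that meet a given target set lie within distance $r$ of it, and the others are irrelevant to its conditional distribution. The processes therefore also have receptive field $R$.

If the context lies in $[0,4r]$, then every mark lies in $[r,2r]$, so there is at most one mark. Now (5) gives (1).

**Equality.** We have $k\ge2$ and $(k+2)r<M$, so $s=(M-3r)/(k-1)$ exceeds $r$. For $0\le j<k$, put $a_j=r+js$. Let $\mathcal D$ consist of the points $(a_j,1)$, $(a_j-r,0)$ and $(a_j+2r,0)$. Its inputs lie in $[0,M]$, and its marks are exactly the $a_j$. At the $2k$ targets $a_j$ and $a_j+r$, (5) gives $K(X)=k\epsilon$. ∎

*Proof of Theorem 3.2.* Order $\mathbb R^d$ by the sum of the coordinates, breaking ties lexicographically. Then (3) holds, with $A_a$ now the set of points of $A$ that precede $a$ and lie within distance $r$ of it.

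If $b\in A_a$, then $v=b-a$ satisfies $\|v\|\le r$ and $\sum_i v_i\le0$. For any positive coordinate $v_j$, the Cauchy–Schwarz inequality gives

$$
v_j^2\le\Big(\sum_{i\ne j}v_i\Big)^2\le(d-1)(r^2-v_j^2),
$$

so $v_j\le r\sqrt{1-1/d}=r-\delta$. Thus $v\in[-r,r-\delta]^d$.

Let $t\in\mathbb R^d$ and $W=X\cap(t+[-r,r]^d)$. By the bound on $v$, every target $a$ in the cube $t+[0,\delta]^d$ lies in $W$ and has $W_a=X_a$. The terms $c_X(a)$ from this cube therefore add up to at most $K(W)$. The predictions at $W$ use only context in $t+[-R,R]^d$, which is a translate of $[0,2R]^d$ containing $W$. Hence $K(W)\le\epsilon$. Covering $[0,M]^d$ with $\lceil M/\delta\rceil^d$ cubes of side $\delta$ completes the proof. ∎
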